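# No Free Leftovers Theorems for Order-Free Comparative Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corne and Knowles showed that a comparative metric can favour one algorithm over another on a space of problems where No Free Lunch holds. Such 'free leftovers' cannot arise if the metric merely subtracts two absolute scores. We ask whether any other metric avoids them. We consider antisymmetric metrics which ignore the order of evaluation, with $m$ evaluations per algorithm on a search space of size $n$, where $2\le m<n$. On permutation spaces, other such metrics exist exactly when $n>2m$ or $(n,m)=(4,2)$, and we classify them all. For $n\ge4m-1$, each is obtained by scoring the two samples against their union, padded at random to size $2m$, apart from a term which vanishes unless the samples share exactly one point. On the space of all problems over a grid of fitness vectors, with $n\ge 2m$, metrics based on nondominated fronts have a different exact threshold: the largest possible size of a front. Finally, for $n\ge2m$, only differences of absolute scores avoid leftovers on every permutation-closed set of problems.

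## 1 Introduction

The No Free Lunch (NFL) theorems [13, 11] say that all black-box algorithms have the same average score over a set of problems which is closed under permutation (c.u.p.). The score is *absolute*: it is computed from the sample of a single algorithm. Multiobjective optimisers, however, are often judged by *comparative* metrics, which look at two samples together. The Free Leftovers theorem of Corne and Knowles [3] shows that such a metric need not average to zero, even when it is antisymmetric.

There is an obvious way to avoid this. One gives each sample an absolute score, such as its hypervolume, and subtracts. But this gives up what comparative metrics are for, since the verdict no longer depends on how the two samples relate to each other. So we ask: **can a metric be genuinely comparative and still obey NFL?**

We answer this for metrics which ignore the order of evaluation, with equal budgets of at least two evaluations. On the permutation spaces of [3], the answer changes when the budget reaches half of the search space. From that point on it is no, with one exception on four points. Below that point, *every* metric can be made to obey NFL without changing any of its verdicts on disjoint samples. We describe all the metrics which obey NFL on these spaces, and then obtain converses to NFL on other spaces.

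Section 2 reviews related work, and section 3 gives notation and a basic lemma. Sections 4 and 5 prove the classification and the threshold for permutation spaces. Section 6 treats the space of all problems, spaces with a fixed Pareto front, and the family of all c.u.p. sets. Section 7 concludes.

## 2 About NFL and Comparative Metrics

Two lines of work are relevant. The first seeks the exact scope of NFL for absolute performance. The sets of problems on which it holds are the c.u.p. sets [11], and there are corresponding results for distributions [5] and for fitness spaces with a structure such as dominance [12]. These results characterise *problems*. Here we fix the problems and characterise the *metrics*.

The second line concerns comparisons. Wolpert and Macready [13] gave an example of a head-to-head 'minimax distinction'. Corne and Knowles [3] extended this to every algorithm on a permutation space, using a metric built for the purpose. Theirs is the closest work to ours, and it ends by leaving open which families of metrics show the asymmetry. Our classification settles that question for order-free metrics on permutation spaces. Other escapes from multiobjective NFL arise from tournament performance [7] and from bounded archives [4].

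Absolute and comparative indicators have also been studied in terms of what they reveal about dominance [15], and a large class of absolute indicators has been characterised axiomatically [10]. We know of no earlier characterisation of the comparative metrics which obey NFL.

Several of our tools are borrowed. Lemma 1 is in the spirit of the four-cycle test for potential games [9]. Treating comparisons as a flow, whose circulation obstructs an absolute score, is the viewpoint of [6]. The fact about triangles in Lemma 5 is a simple case of the theory of basis graphs [8]. Our 'neutral' functions are the completely degenerate kernels of sampling without replacement (see [1]).

## 3 Preliminaries and Notation

A problem is a function $f:X\to Y$, where $|X|=n$ and $Y$ is a finite set of fitnesses, which may be vectors. An algorithm chooses each new point from the history of its own run, and never revisits a point. We take algorithms to be deterministic; randomised ones are mixtures of these and do not change our results. The budget $m$ is fixed, with $2\le m<n$.

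The *sample* $a(f)$ is the multiset of the $m$ fitnesses which algorithm $a$ sees on $f$. A *metric* is a real function of two samples with $\Psi(S,T)=-\Psi(T,S)$. Thus our metrics are well-behaved in the sense of [3], and are also order-free. Without that restriction, or with $m=1$, our question is trivial: on a c.u.p. set, any antisymmetric comparison of the two first evaluations averages to zero.

A metric is *leftover-free* on a set $F$ of problems if
$$\sum_{f\in F}\Psi(a(f),b(f))=0\quad\text{for all algorithms }a,b. \tag{1}$$
It is a *difference* if $\Psi(S,T)=\varphi(S)-\varphi(T)$ for some $\varphi$, and *genuinely comparative* otherwise. By NFL, differences are leftover-free on every c.u.p. set.

Juxtaposition denotes adding elements, so $\alpha y$ is $\alpha$ together with $y$. We write $\operatorname{avg}$ for a uniform average. All our necessary conditions come from varying only the last step of each algorithm.

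**Lemma 1.** Suppose (1) holds, possibly with weights $\rho(f)$ in the sum. Fix lists $P,Q$, each of $m-1$ distinct points, and lists $\alpha,\beta$ of $m-1$ fitnesses. Let $F'$ consist of the problems in $F$ with values $\alpha$ on $P$ and $\beta$ on $Q$. For $x\notin P$ and $x'\notin Q$ put
$$e(x,x')=\sum_{f\in F'}\rho(f)\,\Psi(\alpha f(x),\beta f(x')).$$
Then for all $x_1,x_2\notin P$ and $x'_1,x'_2\notin Q$,
$$e(x_1,x'_1)-e(x_1,x'_2)-e(x_2,x'_1)+e(x_2,x'_2)=0. \tag{2}$$

**Proof of Lemma 1:**
Let $a_i$ visit $P$, and then visit $x_i$ if it has seen $\alpha$, and $x_1$ otherwise. Define $b_j$ likewise from $Q$, $\beta$ and $x'_j$. Add the four equations (1) for $(a_i,b_j)$ with signs $(-1)^{i+j}$. On a problem outside $F'$, either $a_1,a_2$ agree or $b_1,b_2$ agree, so its terms cancel. What remains is (2). ∎

We also need a standard counting identity. Let $h$ be a function on the $p$-subsets of a $\nu$-set. Let $h^+(B)$ be the sum of $h$ over the $p$-subsets of a $(p+1)$-set $B$, and let $h^-(A)$ be its sum over the $p$-sets containing a $(p-1)$-set $A$. Then, with $\|\cdot\|^2$ denoting the sum of squares,
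$$\|h^+\|^2=\|h^-\|^2+(\nu-2p)\|h\|^2. \tag{3}$$
Indeed, the cross terms in $\|h^+\|^2$ and $\|h^-\|^2$ are the same, while each square occurs $\nu-p$ and $p$ times respectively.

## 4 Leftover-Free Metrics on Permutation Spaces

In this section and the next, $|Y|=n$ and the problems form the space $\Pi$ of all bijections $X\to Y$. Samples are now $m$-subsets of $Y$. We regard $f$ as uniformly random. After any search history, the unseen fitnesses are then uniformly arranged on the unvisited points.

We begin with two constructions. Two runs which overlap see fewer than $2m$ fitnesses between them, and the first construction makes up the shortfall at random. Let $\Phi(S,W)$ be any score for a sample $S$ within a pool $W\supseteq S$ of size $r$. Its *$r$-padding* is
$$\operatorname*{avg}_{W\supseteq S\cup T,\ |W|=r}\big[\Phi(S,W)-\Phi(T,W)\big], \tag{4}$$
which is defined when $|S\cup T|\le r\le n$. A $2m$-padding is defined for all pairs, and we call it a *padded metric*.

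For the second construction, call a function on $(2m-1)$-tuples of distinct fitnesses *neutral* if its sum over any one coordinate, with the others fixed, is zero. A metric $\Psi$ gives a function on such tuples by
$$\theta_\Psi(A,B,c)=\Psi(Ac,Bc),$$
where $A$ and $B$ each list $m-1$ fitnesses. We call $\Psi$ a *neutral metric* if $\theta_\Psi$ is neutral and $\Psi(S,T)=0$ whenever $|S\cap T|\ne1$.

**Lemma 2.** For $n\ge2m$, padded metrics and neutral metrics are leftover-free on $\Pi$.

**Proof of Lemma 2:**
Put $S=a(f)$ and $T=b(f)$. Consider the *combined search* which runs $a$, then runs $b$ without re-evaluating known points, and then visits random new points until it has seen a set $W$ of $2m$ fitnesses. Given the two runs, $W$ is a uniform $2m$-set containing $S\cup T$. The list seen by the combined search is uniformly random, so $(S,W)$ is uniform among nested sets of sizes $m$ and $2m$. Starting with $b$ shows the same for $(T,W)$. Hence (4) has mean zero.

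For a neutral metric, condition on the first $m-1$ steps of both runs. This determines both last points. If each last point has already been visited by the other algorithm, the samples share at least two fitnesses and the metric is zero. Otherwise some last point $x$ is new to both. Condition also on the fitness of the other last point, if it differs from $x$. The size of the overlap is already determined. If it is one, the mean over $f(x)$ is zero by neutrality, and if not, the metric is zero. ∎

In particular, for $n\ge 2m$ every metric $\Psi$ has a leftover-free *repair*: the padded metric with $\Phi(S,W)=\frac12\Psi(S,W\setminus S)$. It agrees with $\Psi$ on all disjoint pairs.

To illustrate, take Zitzler's Cover [14], applied to whole samples. Thus $C(S,T)$ is the fraction of $T$ weakly dominated by members of $S$. Let $p_S$ be the fraction of $Y\setminus(S\cup T)$ dominated by members of $S$, and define $p_T$ likewise. Padding the score $\Phi(S,W)=C(S,W\setminus S)$ gives
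$$C(S,T)-C(T,S)+\frac{|S\cap T|}{m}\,(p_S-p_T),$$
where the last term is zero for disjoint samples. This metric is leftover-free on $\Pi$. It is still positive whenever $S$ weakly dominates $T$ and $T$ does not weakly dominate $S$.

We now turn to necessary conditions. For $(m-1)$-sets $\alpha,\beta$, write $G(s,t)=\Psi(\alpha s,\beta t)$ and $U=Y\setminus(\alpha\cup\beta)$.

**Lemma 3.** A leftover-free metric on $\Pi$ satisfies the following for all $\alpha,\beta$. Wherever they occur, $y,y'$ range over $\beta\setminus\alpha$ and $z,z'$ over $\alpha\setminus\beta$.
$$G(y,z)-G(y',z)=G(y,z')-G(y',z'), \tag{5}$$
$$G(y,z)=\operatorname*{avg}_{u\in U}\big[G(y,u)+G(u,z)-G(u,u)\big]\quad\text{if }|U|\ge1, \tag{6}$$
$$\operatorname*{avg}_{u\in U}G(u,u)=\operatorname*{avg}_{s,t\in U,\ s\ne t}G(s,t)\quad\text{if }|U|\ge2. \tag{7}$$

**Proof of Lemma 3:**
Identify $X$ with $Y$, and apply Lemma 1 with $P=\alpha$ and $Q=\beta$. Then $F'$ consists of the permutations fixing $\alpha\cup\beta$ pointwise. For (5), use the last points $y,y'$ against $z,z'$. For (6), use $y,x$ against $z,x$, where $x\in U$. For (7), use $x,x'$ against $x,x'$, where $x,x'\in U$ are distinct. ∎

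**Theorem 1 (Classification).** Let $m\ge2$ and $n\ge2m$. The following are equivalent for an order-free metric $\Psi$.

(a) $\Psi$ is leftover-free on $\Pi$.

(b) $\Psi$ satisfies (5), (6) and (7).

(c) $\Psi=\Theta+\Psi'$, where $\Theta$ is a neutral metric, and $\Psi'$ agrees with a $(2m-1)$-padding on intersecting pairs and satisfies (7) for disjoint $\alpha,\beta$.

If $n\ge4m-1$, these are also equivalent to:

(d) $\Psi$ is the sum of a neutral metric and a padded metric.

The idea is to fix the union of the two samples and try to write $\Psi$ as a difference there. The only obstruction is a six-term sum. This sum turns out to be neutral, so a neutral metric removes it.

For $n\ge2m-1$, disjoint $(m-2)$-sets $K,L$, and three further fitnesses $p,q,c$, the sum in question is
$$\kappa_\Psi(K,L,p,q,c)=\sum\pm\,\Psi(Kp'c',\,Lq'c'). \tag{8}$$
Here $(p',q',c')$ runs over the permutations of $(p,q,c)$, each taken with its sign. We regard $\kappa_\Psi$ as a function on $(2m-1)$-tuples.

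**Lemma 4.** If $n\ge 2m-1$ and $\Psi$ satisfies (6), then $\kappa_\Psi$ is neutral.

**Proof of Lemma 4:**
Written out, (8) is
$$\begin{aligned}&\big[\Psi(Kpq,Lpc)+\Psi(Kqc,Lpq)-\Psi(Kqc,Lpc)\big]\\ -{}&\big[\Psi(Kpq,Lqc)+\Psi(Kpc,Lpq)-\Psi(Kpc,Lqc)\big].\end{aligned}$$
By (6), each bracket averages over $c$ to $\Psi(Kpq,Lpq)$. So the sum over $c$ is zero. Since (8) alternates in $p,q,c$, the sums over $p$ and over $q$ are also zero.

Next, if $m\ge3$, write $K=K_0u$ and average over $u$. Put $\alpha=K_0p'c'$ and $\beta=Lq'$. A term of (8) is then $G(u,c')$, and (6) gives
$$\operatorname*{avg}_u G(u,c')=G(q',c')+\operatorname*{avg}_u\big[G(u,u)-G(q',u)\big].$$
The first term on the right is $\Psi(K_0pqc,Lq'c')$, which is unchanged by exchanging $q'$ and $c'$. The second is unchanged by exchanging $p'$ and $c'$. Both therefore cancel in the signed sum.

Finally, antisymmetry of $\Psi$ makes (8) symmetric in $K$ and $L$, which deals with the coordinates in $L$. ∎

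**Lemma 5.** Let $r=\min(n,2m-1)$. Suppose $\Psi$ satisfies (5) and (6), and, if $r=2m-1$, that $\kappa_\Psi=0$. Then $\Psi$ agrees with an $r$-padding on all pairs with $|S\cup T|\le r$.

**Proof of Lemma 5:**
Call two $j$-subsets of a set $W$ *adjacent* if they differ by one exchange. We first note that an antisymmetric function $\delta$ on adjacent pairs, with zero sum around every triangle, has a potential: $\delta(S,S')=\varphi(S)-\varphi(S')$.

To see this, use induction on $|W|$, the cases $j=0$ and $j=|W|$ being trivial. Fix $w\in W$. Choose potentials separately on the sets containing $w$ and on those avoiding it. The remaining edges have the form $(\alpha w,\alpha x)$. Any two which share an endpoint lie in a triangle, so the chosen potentials make the same error on both. These edges form a connected graph, so adding a constant to one potential removes all the errors.

Now fix an $r$-set $W\subseteq Y$. For adjacent $m$-subsets of $W$ define
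$$\delta(\alpha y,\alpha y')=\Psi(\alpha y,T)-\Psi(\alpha y',T),$$
where $T$ is any $m$-set with $\alpha\cup T=W$. Such sets $T$ exist, since $|W\setminus\alpha|\le m$. They are connected by exchanges of elements of $\alpha$, so by (5) the choice does not matter.

There are two kinds of triangle. For $\alpha y,\alpha y',\alpha y''$, a single $T$ serves all three edges, and the sum is zero. The other kind is $Kpc,Kqc,Kpq$. If $r\le2m-2$, any $m$-set $T$ with $W\setminus K\subseteq T\subseteq W$ serves all three edges. If $r=2m-1$, the sum is $-\kappa_\Psi(K,L,p,q,c)=0$, where $L=W\setminus Kpqc$.

So $\delta$ has a potential $\varphi$. For fixed $T$, the sets $S$ with $S\cup T=W$ are connected by exchanges, and hence $\Psi(S,T)=\varphi(S)+\psi(T)$ for some $\psi$. Put $\Phi(\cdot,W)=(\varphi-\psi)/2$. Antisymmetry gives
$$\Psi(S,T)=\Phi(S,W)-\Phi(T,W)\quad\text{when }S\cup T=W.$$
This is (4) for unions of size $r$.

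For smaller unions use downward induction. If $|S\cup T|<r$, choose distinct $y,z\in S\cap T$, and put $\alpha=S\setminus\{y\}$ and $\beta=T\setminus\{z\}$. Equation (6) reads
$$\Psi(S,T)=\operatorname*{avg}_{u\notin S\cup T}\big[\Psi(S,\beta u)+\Psi(\beta u,\alpha u)+\Psi(\alpha u,T)\big].$$
All three pairs on the right have union $S\cup T\cup\{u\}$. Substitute (4) for each of them. The sum telescopes, and averaging over $u$ gives (4) for $(S,T)$. ∎

**Proof of Theorem 1:**
Lemma 3 shows that (a) implies (b), and Lemma 2 shows that (d) implies (a).

*(b) implies (c).* Let $N$ be the orthogonal projection onto the neutral functions. Permuting coordinates preserves both neutrality and the inner product, so it commutes with $N$. Hence $N\theta_\Psi$, like $\theta_\Psi$, is symmetric within $A$ and within $B$, and changes sign when $A$ and $B$ are exchanged. It therefore defines a neutral metric $\Theta$.

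By (8), $\kappa_\Psi$ is a signed sum of coordinate permutations of $\theta_\Psi$. Thus $\kappa_\Theta=N\kappa_\Psi$, which equals $\kappa_\Psi$ by Lemma 4. By Lemmas 2 and 3, $\Theta$ satisfies (5)–(7). So $\Psi'=\Psi-\Theta$ satisfies (5)–(7) and has $\kappa_{\Psi'}=0$, and Lemma 5 applies.

*(c) implies (a).* By Lemma 2 we need only treat $\Psi'$. Let $\Phi$ be the score in its $(2m-1)$-padding. Let $W_a$ be the set of the first $2m-1$ fitnesses seen by the combined search starting with $a$, and define $W_b$ likewise. Both $(S,W_a)$ and $(T,W_b)$ are uniform, so it is enough to show that
$$\mathbb E\,\Psi'(S,T)=\mathbb E\big[\Phi(S,W_a)-\Phi(T,W_b)\big].$$
Condition on the first $m-1$ steps of both runs, and let $\alpha,\beta$ be the sets seen. These steps determine whether the final samples intersect. If they do, the conditional means agree by (4). If they do not, then $W_a=S\cup\beta$ and $W_b=T\cup\alpha$. By (7), both conditional means are then
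$$\operatorname*{avg}_{u\in U}\big[\Phi(\alpha u,\alpha\beta u)-\Phi(\beta u,\alpha\beta u)\big].$$

*(c) implies (d) when $n\ge4m-1$.* On intersecting pairs, a padded metric is the $(2m-1)$-padding of the score $\operatorname{avg}_u\Phi(S,Wu)$. It also satisfies (7). So we may subtract the repair of $\Psi'$ and assume that $\Psi'$ vanishes on disjoint pairs.

Write its score as $h(S,B)=\Phi(S,S\cup B)$, for disjoint sets $S,B$ of sizes $m$ and $m-1$. Equation (7) now says that
$$J(\alpha,\beta)=\sum_{u\notin\alpha\cup\beta}h(\alpha u,\beta)$$
is symmetric on disjoint pairs $\alpha,\beta$. Let $H$ be the space of all $h$ with this property.

For a symmetric function $g$ on disjoint pairs of $m$-sets, put
$$h_g(S,B)=\sum_{u\notin S\cup B}g(S,Bu).$$
Then $h_g\in H$. The padded metric with score $(n-2m+1)\,g(S,W\setminus S)$ vanishes on disjoint pairs, and is the $(2m-1)$-padding of $h_g$ elsewhere. It remains to show that the functions $h_g$ fill $H$.

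Suppose $h\in H$ is orthogonal to every $h_g$. Then
$$R(S,T)=\sum_{t\in T}h(S,T\setminus\{t\})$$
is antisymmetric on disjoint pairs. The sum $\sum J(\alpha,\beta)J(\beta,\alpha)=\|J\|^2$ consists of all products $h(\alpha s,\beta)h(\beta t,\alpha)$. The sum $\sum R(S,T)R(T,S)=-\|R\|^2$ consists of those with $s\ne t$. Subtracting, and using the Cauchy–Schwarz inequality,
$$\|J\|^2+\|R\|^2=\sum_{\alpha,\beta,u}h(\alpha u,\beta)\,h(\beta u,\alpha)\le m\|h\|^2.$$
But (3), applied for each $S$ with $\nu=n-m$ and $p=m-1$, gives
$$\|R\|^2\ge(n-3m+2)\|h\|^2\ge(m+1)\|h\|^2.$$
Hence $h=0$. ∎

## 5 A Threshold at Half the Search Space

Padding needs room: when $n=2m$ the pool is always $Y$, and a padded metric is a difference. We now show that, with one exception, nothing can replace it.

**Theorem 2 (Threshold).** Let $2\le m<n$. There is a genuinely comparative order-free metric which is leftover-free on $\Pi$ if and only if $n>2m$ or $(n,m)=(4,2)$.

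For the case $n=2m$ we use three standard facts about the irreducible representations $V_\lambda$ of the symmetric group on $n$ letters (see [2]).

- For $m\le n/2$, the functions on $m$-sets decompose as $\bigoplus_{j=0}^mV_{(n-j,j)}$. The terms $j=0,1$ together consist of the functions $c+\sum_{y\in S}\ell_y$ with $\sum_y\ell_y=0$.
- Each constituent of $V_\mu\otimes V_{(n-1,1)}$ has a diagram obtained from $\mu$ by removing a box and adding a box.
- The sum of all transpositions acts on $V_\lambda$ as the scalar $\operatorname{ct}(\lambda)$. This is the sum, over all boxes, of their *content* (column index minus row index).

**Proof of Theorem 2:**

*Case $n>2m$.* The graph joining disjoint $m$-sets has degree at least two, so it contains a cycle. Take any metric with nonzero sum around this cycle. Its repair is leftover-free and has the same sum, so it is not a difference.

*Case $n<2m$.* Let $\Psi$ be leftover-free. If $n=2m-1$, each sum in the definition of neutrality has just one term, so $\kappa_\Psi=0$ by Lemma 4. Thus Lemma 5 applies with $r=n$ for every $n<2m$. The only pool is $Y$, so $\Psi$ is a difference.

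*Case $(n,m)=(4,2)$.* For each ordering $(s,c,t,v)$ of $Y=\{1,2,3,4\}$, let $\Theta(\{s,c\},\{c,t\})$ be its sign. Let $\Theta$ vanish on all other pairs. Exchanging $s$ and $t$ reverses the sign, so $\Theta$ is a metric. Summing over any one of $s,c,t$ adds two opposite signs, so it is neutral, and hence leftover-free. Its sum around the cycle $\{1,2\},\{2,3\},\{3,1\}$ is $3$, so it is not a difference.

*Case $n=2m$, $m\ge3$.* Here every neutral metric $\Theta$ is zero. For fix $T$ and $c\in T$, and consider $h(A)=\Theta(Ac,T)$ on the $(m-1)$-subsets of $Y\setminus T$. Neutrality gives $h^-=0$. Then (3) gives $0\le(2-m)\|h\|^2$, so $h=0$.

Let $\Psi$ be leftover-free, and write $\bar S=Y\setminus S$. By subtracting the difference with score $\frac12\Psi(S,\bar S)$, we may assume that $\Psi$ vanishes on disjoint pairs. By Theorem 1, it is elsewhere the $(2m-1)$-padding of some $\Phi$.

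For $v\in Y$ put $h_v(S)=\Phi(S,Y\setminus\{v\})$ when $v\notin S$, and extend this by $h_v(\bar S)=h_v(S)$. For disjoint $\alpha,\beta$ with $U=\{s,t\}$, equation (7) becomes
$$(h_s-h_t)(\alpha s)=(h_s-h_t)(\alpha t).$$
Thus $h_s-h_t$ is invariant under the transposition $(s\,t)$.

Put $\varphi=\operatorname{avg}_vh_v$ and $g=\sum_v(h_v-\varphi)\otimes e_v$, where the $e_v$ are the unit vectors of $\mathbb R^Y$. Then $g$ lies in $\bigoplus_jV_{(n-j,j)}\otimes V_{(n-1,1)}$. The invariance says that $(1-\tau)\otimes(1-\tau)$ annihilates $g$ for every transposition $\tau$.

Sum these operators over $\tau$. Since $\operatorname{ct}(n-1,1)=\binom n2-n$, the sum acts on a constituent $V_\lambda$ of the $j$th summand as the scalar
$$n-\operatorname{ct}(n-j,j)+\operatorname{ct}(\lambda).$$
The removed box has content at most $n-j-1$, and the added box has content at least $-2$. So the scalar is at least $j-1$, and $g$ has no component with $j\ge2$.

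Each $h_v-\varphi$ is therefore of the form $c+\sum_{y\in S}\ell_y$ with $\sum_y\ell_y=0$. It is unchanged by complementing $S$, whereas the sum changes sign, so it is constant. By (4), $\Psi(S,T)=\varphi(S)-\varphi(T)$ on intersecting pairs. On disjoint pairs both sides are zero. ∎

The exceptional metric also shows that the neutral term in Theorem 1 cannot always be omitted. Extended by zero to any larger $Y$, it remains neutral and has $\kappa_\Theta\ne0$, whereas (8) vanishes for every padded metric.

## 6 Leftover-Free Metrics on Other Problem Spaces

Many multiobjective metrics look only at the nondominated front of each sample. We call these *front metrics*. Let $Y$ be partially ordered by weak dominance. Its *width* $w$ is the largest number of mutually incomparable fitnesses, that is, the largest possible size of a front. For two objectives with $\ell$ levels each, $w=\ell$.

Call a set $F$ of problems *rich* if $n\ge2m$ and every assignment of fitnesses to $2m$ points extends to a member of $F$. The space $Y^X$ is rich when $n\ge2m$. So is the space, studied in [3], of all problems with a given Pareto front $C$, provided $n\ge2m+|C|$. In that case $Y$ is the set of vectors weakly dominated by $C$.

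**Theorem 3 (Front Metrics).**

(a) If $F$ is rich and $m>w$, every front metric which is leftover-free on $F$ is a difference.

(b) If $Y=\{1,\dots,\ell\}^k$ and $2\le m\le w$, some genuinely comparative front metric is leftover-free on $Y^X$.

**Proof of Theorem 3:**
Represent a front by its *region*, the set of fitnesses which it weakly dominates. Write $A\vee y$ for the region obtained from $A$ when $y$ is also found.

(a) Every region, including $Y$ itself, is generated by a list of $m-1$ fitnesses, with repetitions if necessary. Differences satisfy (2) identically. So we may subtract $\Psi(A,Y)-\Psi(B,Y)$ from $\Psi(A,B)$, keeping (2), and assume that $\Psi$ vanishes when either argument is $Y$.

Suppose $\Psi\ne0$, and choose $A,B$ with $\Psi(A,B)\ne0$ and $|A|+|B|$ as large as possible. Both are proper nonempty subsets of $Y$. By maximality,
$$\Psi(A\vee s,B\vee t)=\Psi(A,B)\,1_A(s)\,1_B(t).$$
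Apply Lemma 1 with $P,Q$ disjoint, and with $\alpha,\beta$ generating $A,B$. Choose distinct points $x,x'$ outside $P\cup Q$. For the first algorithm use a point of $Q$, with fitness $y$ say, and the point $x$. For the second use a point of $P$, with fitness $z$, and the point $x'$. Equation (2) becomes
$$\Psi(A,B)\sum_{f\in F'}\big[1_A(y)-1_A(f(x))\big]\big[1_B(z)-1_B(f(x'))\big]=0.$$
Each bracket is either always nonnegative or always nonpositive. By richness, both are nonzero for some $f\in F'$. This is a contradiction.

(b) Let $O$ be the region containing only the least fitness. Let $D$ be the region of some $m$ mutually incomparable fitnesses. The regions $O,D,Y$ are distinct. Let $h(A)$ be the probability that repeatedly adding independent uniform fitnesses to $A$ ever gives exactly $D$. Then $h(D)=1$, $h(Y)=0$, and
$$h(A)=\operatorname*{avg}_{y\in Y}h(A\vee y)\quad\text{for }A\ne D. \tag{9}$$
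Define
$$\Psi(A,B)=1_{\{A=O\}}\big[h(B)-h(O)\big]-1_{\{B=O\}}\big[h(A)-h(O)\big].$$
Take $f$ uniform in $Y^X$, and condition on $a$ finishing with region $O$. This fixes $m$ points at the least fitness, and leaves the other fitnesses independent and uniform. Follow the region of $b$, starting from $O$. Each step either meets a fixed point and changes nothing, or adds a uniform fitness. Before the last step the region is never $D$, which needs $m$ generators. By (9), the mean of $h$ stays at $h(O)$.

Hence the first term of $\Psi$ has mean zero, and by symmetry so has the second. But $\Psi(O,D)+\Psi(D,Y)+\Psi(Y,O)=1$, so $\Psi$ is not a difference. ∎

Our genuinely comparative examples have each been tailored to one space of problems. A difference, in contrast, works on all c.u.p. sets at once. This property characterises differences.

**Theorem 4 (All c.u.p. Sets).** Let $m\ge2$ and $n\ge2m$, and let $Y$ be any finite set. An order-free metric is leftover-free on every c.u.p. subset of $Y^X$ if and only if it is a difference.

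**Proof of Theorem 4:**
Sufficiency is NFL. For necessity, let $\mu$ be a strictly positive probability vector on $Y$. The weight $\rho(f)=\prod_x\mu(f(x))$ is constant on each permutation orbit, and each orbit is c.u.p. So (1) holds on $Y^X$ with these weights.

For multisets $\alpha,\beta$ of size $m-1$, define a bilinear form on $\mathbb R^Y$ by
$$G(\xi,\eta)=\sum_{s,t}\xi_s\eta_t\,\Psi(\alpha s,\beta t).$$
Take any $y\in\beta$ and $z\in\alpha$, and choose points as in the proof of Theorem 3(a). Lemma 1 gives $G(\mu-e_y,\mu-e_z)=0$. This is a polynomial identity, so it holds for every real vector $\mu$ with sum one. Put $\mu=e_y+\xi$ and separate the quadratic and linear terms. For every $\xi$ with sum zero we obtain
$$G(\xi,\xi)=0,\qquad G(\xi,e_y-e_z)=0. \tag{10}$$
Let $B_{\alpha,\beta}$ be the restriction of $G$ to vectors with sum zero. By (10), it is antisymmetric.

Fix $\beta$ and a multiset $\gamma$ of size $m-2$. On vectors with sum zero, consider the trilinear form
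$$\sum_u\zeta_u\,B_{\gamma u,\beta}(\xi,\eta).$$
It is antisymmetric in $\xi,\eta$. It is symmetric in $\zeta,\xi$, because $\Psi$ is order-free. A cyclic shift of its arguments therefore changes its sign, and three shifts show that it is zero.

Taking $\zeta=e_u-e_{u'}$, we see that $B_{\alpha,\beta}$ is unchanged when one element of $\alpha$ is replaced. So it does not depend on $\alpha$. By antisymmetry of $\Psi$, it does not depend on $\beta$ either. The second equation in (10) now holds for this one form and all $y,z\in Y$, so the form is zero.

Thus $\Psi(\alpha s,T)-\Psi(\alpha s',T)$ is unchanged when one element of $T$ is replaced. It follows that $\Psi(S,T)-\Psi(S',T)$ is independent of $T$ for all $S,S'$. Hence $\Psi(S,T)=\varphi(S)+\psi(T)$, and antisymmetry makes this a difference. ∎

## 7 Concluding Summary

We have shown that an order-free metric can be genuinely comparative and still obey NFL. On a permutation space this is possible when the budget is less than half of the search space, and otherwise only in one four-point case. When $n\ge4m-1$, padding the pooled sample accounts for all such metrics, up to a neutral term. For Cover applied to whole samples, padding amounts to one explicit correction.

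The possibility is limited in two ways. For front metrics on rich spaces, it disappears once the budget exceeds the width of the fitness space. And for $n\ge2m$, no genuinely comparative order-free metric works on all c.u.p. sets together.

Our results say exactly when leftovers vanish, and do not estimate their size when they remain. We have also not classified metrics which use the order of evaluation, or which compare three or more algorithms at once.
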